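# The Capacity of Feedback: Exact Power Limits for Conditionally Valid Online Conformal Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-investing rules assume that each null $p$-value is super-uniform given the past decisions. We determine how much power is compatible with this assumption when the null distribution is unknown and must be learned from labels revealed after each decision. Validity is required exactly, for every null distribution. Power is measured in an i.i.d. two-group model with full and instant feedback. The best long-run power at each level is given by a Kullback–Leibler formula, which we call the capacity. No valid scheme exceeds it, and one scheme attains it in all models simultaneously. Consequently, alpha-investing at level $\alpha$ with such $p$-values has long-run power at most $(c_*+o(1))\alpha$ as $\alpha\to0$, where $c_*\approx6.18$ and the non-null proportion is fixed. This holds even for perfectly separated classes, where it is sharp. We also answer an open question of Lu et al. (2025): on online conformal $p$-values, their LF rule with default parameters and any $\alpha<1/2$ has worst-case false discovery rate tending to one as the initial calibration set grows.

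## 1 Introduction

Many screening systems must accept or dismiss each case on arrival and learn its true status only afterwards. Let $\theta_t=0$ if the $t$-th case is null and $\theta_t=1$ otherwise, and let $\delta_t=1$ denote rejection. With $R(t)=\sum_{j\le t}\delta_j$ and $V(t)=\sum_{j\le t}(1-\theta_j)\delta_j$, the false discovery rate (FDR) and its marginal version are
$$
\mathrm{FDR}(t)=\mathbb E\Big[\frac{V(t)}{1\vee R(t)}\Big],\qquad \mathrm{mFDR}(t)=\frac{\mathbb E[V(t)]}{\mathbb E[1\vee R(t)]}.
$$
Alpha-investing controls these rates by testing each hypothesis at a level $\alpha_t$ chosen from the past. Its standard guarantees need at least *conditional validity*: given all earlier decisions, a null must be rejected with probability at most $\alpha_t$.

In conformal selection the null distribution is unknown, so conditional validity has to be obtained from data. Lu et al. (2025) approach this through feedback. Every revealed null joins the calibration set, which makes the null $p$-values mutually independent. However, decisions on non-nulls still disclose information about the calibration set. The authors therefore prove their guarantee for "safe" rules that earn nothing from true discoveries, and these have about 1% power in their main simulations. They leave open the validity of their powerful rules.

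One might expect a better construction to remove the difficulty, since feedback supplies new nulls forever. This leads to our question: *how much power can any distribution-free, conditionally valid test extract from feedback?* The answer is a balance between two rates. Nulls bring in information about the null distribution, and decisions disclose it.

### 1.1 Our contributions

- **A capacity theorem.** We find the exact optimal long-run power at every level, in every i.i.d. two-group model with full and instant feedback (Theorem 1). The upper bound holds in finite samples and allows arbitrary score learning, data reuse and randomization. The matching scheme is exactly valid at all times and needs no knowledge of the model.

- **A sharp ceiling for alpha-investing.** We compute the largest long-run power of alpha-investing with distribution-free, conditionally valid tests (Theorem 2). At $\alpha=0.05$ with 10% non-nulls it is below 34%, however strong the signal.

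- **An answer to the open question for LF.** Independence among the null $p$-values cannot replace conditional validity. With online conformal $p$-values, the LF rule of Lu et al. can have FDR arbitrarily close to one (Theorem 3).

### 1.2 Related works

**Online multiple testing.** Conditional validity goes back to Foster and Stine (2008). It, or the stronger assumption of independence, underlies LORD++ and SAFFRON (Ramdas et al., 2017, 2018) and the feedback rules of Lu et al. (2025). Other approaches avoid it. Xu and Ramdas (2024) use $e$-values with a summable spending sequence, and Sun et al. (2026) combine that rule with updated calibration sets. Humbert et al. (2025) bound the false discovery proportion pathwise, up to a remainder. Our upper bounds do not apply to these approaches.

**Limits of distribution-free inference.** The independence of online conformal $p$-values is classical (Vovk et al., 2005). Bates et al. (2023) obtain validity conditional on the calibration set, outside an event of small probability. The closest impossibility result we know is that of Kuang and Xia (2026) for shift detection: exact validity conditional on the whole calibration sample leaves only trivial power. We condition on what the procedure has disclosed, and the answer is then nontrivial. Gui, Barber and Ma (2026) give lower bounds under a different constraint, long-run coverage.

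**Information and data reuse.** Charging an analysis for the information it reveals is an idea from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016). Our upper bound uses the divergence decomposition familiar from bandit lower bounds (Garivier et al., 2019). Our construction is related in spirit to Bernoulli factories (Keane and O'Brien, 1994) and to the comparison of experiments in large samples (Mu et al., 2021).

### 1.3 Organization of the paper

Section 2 states the capacity theorem, and Section 3 describes the scheme that attains it. Section 4 gives the consequences for online conformal selection, and Section 5 concludes. Proofs are in the Appendix.

## 2 Conditionally Valid Testing with Feedback

### 2.1 Recap: alpha-investing and online conformal $p$-values

Observations $X_t$ lie in a standard Borel space, so they may be scores or raw covariates. We start with $n\ge0$ null calibration observations. The label $\theta_t$ is revealed right after the decision $\delta_t$.

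In this setting, generalized alpha-investing with feedback (GAIF; Lu et al., 2025) is any rule whose levels satisfy
$$
\sum_{j<t}(1-\theta_j)\alpha_j+\alpha_t\le\alpha\,(1\vee R(t)).\tag{1}
$$
Together with conditional validity, (1) gives $\mathrm{mFDR}(t)\le\alpha$. The main example is the rule LF:
$$
\alpha_t=s_0\gamma_t+\sum_{\tau<t:\ \delta_\tau=1}w_\tau\gamma_{t-\tau}+\sum_{j<t}\theta_j\alpha_j\gamma_{t-j}.\tag{2}
$$
Here $(\gamma_j)_{j\ge1}$ sums to one. The reward $w_\tau$ is $\alpha-s_0$ for the first rejection and $\alpha$ for later ones.

For real scores without ties, let $\mathcal N_t$ index all nulls seen before time $t$, including the initial ones. The online conformal $p$-value is
$$
p_t=\frac{\#\{i\in\mathcal N_t:X_i<X_t\}+\xi_t}{1+|\mathcal N_t|},\tag{3}
$$
where the $\xi_t$ are independent and uniform on $[0,1]$. When the null scores are i.i.d., the null $p$-values are i.i.d. uniform (Vovk et al., 2005; Lu et al., 2025, Proposition 4.1).

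### 2.2 Valid schemes

A *scheme* produces at time $t$ an output that includes $\delta_t$ and may include more, such as a $p$-value. It may use $X_t$, all earlier observations and labels, and private randomness. The *record* $H_t$ consists of the labels, the outputs and the non-null observations up to time $t$. The level $\alpha_t\in[0,1]$ is a function of $H_{t-1}$.

**Definition 1 (Valid scheme).** A scheme is *valid* if, for every fixed sequence of labels and non-null observations, and for i.i.d. nulls from any distribution $F$,
$$
\Pr(\delta_t=1\mid H_{t-1})\le\alpha_t\quad\text{almost surely, whenever }\theta_t=0.
$$

Fixing the non-null data follows Assumption 1 of Lu et al., which leaves them arbitrary. Any distribution-free construction of conditionally super-uniform $p$-values gives a valid scheme through $\delta_t=\mathbb I\{p_t\le\alpha_t\}$. So does any construction whose null $p$-values are super-uniform and independent of all the others. Conversely, a valid scheme gives conditionally super-uniform $p$-values: report $\alpha_t$ upon rejection and $1$ otherwise.

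We measure power in the *two-group model* $(\pi_1,F_0,F_1)$. The pairs $(\theta_t,X_t)$ are i.i.d., with $\Pr(\theta_t=1)=\pi_1\in(0,1)$ and $X_t\sim F_{\theta_t}$. The calibration data are independent draws from $F_0$. Write $\pi_0=1-\pi_1$, $\rho=\pi_0/\pi_1$ and
$$
\mathrm{Power}(T)=\frac1{\pi_1T}\,\mathbb E\sum_{t\le T}\theta_t\delta_t .
$$

### 2.3 The capacity theorem

A *test* is a measurable function with values in $[0,1]$. We write $F[\beta]=\int\beta\,dF$, and $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$.

**Definition 2 (Capacity).** A test $\beta$ is *feasible at level $u$* if for every distribution $F$ there is a test $\varphi$, called a witness, with $F[\varphi]\le u$ and
$$
L(\beta,\varphi;F):=\pi_1F_1\big[\mathrm{kl}(\beta,\varphi)\big]+\pi_0\,\mathrm{kl}\big(F_0[\beta],F[\varphi]\big)\ \le\ \pi_0\,\mathrm{KL}(F_0\|F).\tag{4}
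$$
The *capacity* is $\mathcal C(u)=\sup\{F_1[\beta]:\beta\text{ is feasible at level }u\}$.

To read (4), imagine an observer who sees only the record and believes that the null distribution is $F$. The scheme actually behaves like $\beta$. Validity forces it to look, to this observer, like some test $\varphi$ of level $u$ under $F$. Each step then gives the observer evidence $L$ against $F$. This cannot exceed the evidence contained in the nulls themselves, which is the right side of (4).

Taking $F=F_0$ shows that a feasible test has $F_0[\beta]\le u$. Since $\mathrm{kl}$ is jointly convex, the feasible pairs $(\beta,u)$ form a convex set. Hence $\mathcal C$ is concave, as well as nondecreasing.

**Theorem 1 (Capacity of feedback).**

(a) *In any two-group model, every valid scheme satisfies, for every $T$,*
$$
\mathrm{Power}(T)\le\Big(1+\frac n{\pi_0T}\Big)\,\mathcal C(\bar u_T),\qquad\text{where }\ \bar u_T=\frac1T\sum_{t\le T}\mathbb E[\alpha_t].
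$$

(b) *For every $u\in(0,1)$ there is a single valid scheme with $\alpha_t\equiv u$ such that $\mathrm{Power}(T)\to\mathcal C(u)$ in every two-group model.*

Part (a) also covers schemes that use labels only partly or after a delay, since they are special cases of Definition 1.

## 3 Attaining the Capacity

We first build a scheme of finite length that is tuned to one model but valid for all null distributions. Appendix A.4 removes the need to know the model.

### 3.1 Reduction to a finite alphabet

Each observation is replaced by a *symbol* in $\{1,\dots,K\}$. The symbol is the index of its cell in a finite partition, except that with a small probability it is drawn uniformly. Thus every symbol has probability at least some $\mu>0$ under every distribution.

Let $p$ and $g$ be the symbol distributions under $F_0$ and $F_1$, and let $\Delta$ be the set of strictly positive probability vectors. Given target rejection probabilities $b\in(0,1)^K$, the analogue of $L$ is
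$$
L_K(f,\chi)=\pi_1\sum_kg_k\,\mathrm{kl}(b_k,\chi_k)+\pi_0\,\mathrm{kl}(p\cdot b,\ f\cdot\chi),\qquad f\in\Delta,\ \chi\in(0,1)^K.
$$

**Lemma 1 (Finite design).** *Let $\beta$ be feasible at level $u\in(0,1)$, and let $\varepsilon\in(0,1/2)$. There exist a symbol map and a vector $b$ with $|g\cdot b-F_1[\beta]|\le\varepsilon$ and $|p\cdot b-F_0[\beta]|\le\varepsilon$, constants $a\in(0,1/2)$, $v<u$ and $c\in(0,\pi_0)$, and a continuous map $\psi:\Delta\to(0,1)^K$, such that:*

- (P1) $f\cdot\psi(f)\le v$ *for all $f\in\Delta$;*
- (P2) $L_K(f,\psi(f))=c\,\mathrm{KL}(p\|f)$ *for all $f\in\Delta$;*
- (P3) $\psi(f)=b+O(\|f-p\|_1)$ *as $f\to p$;*
- (P4) $\psi_k(f)\le f\cdot\psi(f)/a$ *and* $1-\psi_k(f)\le(1-f\cdot\psi(f))/a$ *for all $f$ and $k$.*

### 3.2 Debited calibration

The scheme keeps a vector $Z_t$ of null symbol counts. It adds each revealed null, as (3) does. It also *subtracts* the fixed vector $cp$ at every step, to pay for what the decision has disclosed. Write $z_t=\sum_kZ_{t,k}$ and $\hat f_t=Z_t/z_t$, and let $e_k$ be the $k$-th unit vector.

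The *letter* $y_t$ of step $t$ is $(1,k,\delta_t)$ for a non-null with symbol $k$, and $(0,\delta_t)$ for a null. With the notation $x^{[1]}=x$ and $x^{[0]}=1-x$, the intended distribution of letters is
$$
q(1,k,\delta)=\pi_1g_kb_k^{[\delta]},\qquad q(0,\delta)=\pi_0(p\cdot b)^{[\delta]}.
$$
Put $c_1=\pi_0\varepsilon/4$ and $d=c_1ac\mu/8$.

> **Algorithm 1 (Debited calibration).** Input: a design from Lemma 1 and a length $N$.
>
> 1. Observe $\lceil\varepsilon N\rceil$ cases without rejecting. Let $Z_0$ be the symbol counts of the nulls among them.
> 2. For $t=1,\dots,N$:
>    - Compute the symbol $k$ of $X_t$.
>    - If (C1) and (C2) hold for all $s\le t-1$, reject with probability $\psi_k(\hat f_{t-1})$. Otherwise do not reject.
>    - Receive $\theta_t$ and set $Z_t=Z_{t-1}+(1-\theta_t)e_k-cp$.
>
> (C1) $z_0\ge2c_1N$, and the count of each letter $y$ in $y_1,\dots,y_s$ is within $N^{2/3}$ of $s\,q(y)$.
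>
> (C2) $\min_k\hat f_{s,k}\ge d$.

**Proposition 1 (Validity and power).** *For all sufficiently large $N$, Algorithm 1 is valid at the constant level $u$. In the model for which it was designed, its expected numbers of true and false discoveries are $(\pi_1\,g\cdot b+o(1))N$ and $(\pi_0\,p\cdot b+o(1))N$.*

The reason for validity is the identity (P2). Suppose the null symbols really follow $f$, and condition on a record that looks typical for $p$. This conditioning pulls the raw counts towards $p$. By (P2), the pull is the same, to leading order, as if $ct$ of the nulls had been inspected and found to have frequencies $p$. The debit cancels exactly this amount. So $\hat f_t$ concentrates at $f$ *conditionally on the record*, even when that record is exponentially unlikely under $f$.

## 4 Applications to Online Conformal Selection

### 4.1 The gap to the oracle

Let $\overline{\mathcal C}(u)$ be the largest $b\in[u,1]$ such that
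$$
\mathrm{kl}(b,u/f)\le\rho\log\frac1{1-f}\quad\text{for all }f\in(u/b,1).\tag{5}
$$
Put $J(y)=\log y-1+1/y$ and $c_*=\min_{y>1}y/J(y)\approx6.177$. The minimizer $y_*\approx4.92$ solves $\log y=2-2/y$.

**Proposition 2 (Shape of the capacity).** *Let $u\in(0,1)$.*

(a) *Suppose that $\ell=dF_1/dF_0$ exists, and that $F_0(\ell>\kappa)=u$ and $F_0(\ell=\kappa)=0$ for some $\kappa>0$. Then $\mathcal C(u)$ is strictly below the Neyman–Pearson power $F_1(\ell>\kappa)$.*

(b) *In every model $\mathcal C(u)\le\overline{\mathcal C}(u)$, with equality if $F_0$ and $F_1$ are mutually singular.*

(c) *For fixed $\pi_1$, $\overline{\mathcal C}(u)\sim\sqrt{c_*\rho u}$ as $u\to0$. Also, $\overline{\mathcal C}(u)=1$ if and only if $u\ge\pi_1\pi_0^{\rho}$.*

Part (a) covers Gaussian shifts, for example. There, unlimited feedback never recovers the power of a known null distribution.

### 4.2 The ceiling for alpha-investing

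Consider levels that satisfy, in the model at hand,
$$
\mathbb E\sum_{t\le T}(1-\theta_t)\alpha_t\le\alpha\,\mathbb E[1\vee R(T)]\quad\text{for all }T.\tag{6}
$$
This follows from (1), so it holds for LORD++ and every GAIF rule. It also holds for SAFFRON and Adaptive GAIF with conditionally super-uniform $p$-values, where it is a step in the proof of mFDR control.

Assume $\alpha<\pi_0$, put $r=\alpha/(1-\alpha)$, and define
$$
b^*=\max\Big\{b\in[0,1]:\ \mathrm{kl}(b,b/y)\le\rho\log\frac1{1-yr/\rho}\ \text{ for all }y\in(1,\rho/r)\Big\}.
$$

**Theorem 2 (Sharp power ceiling).** *Let $0<\alpha<\pi_0$.*

(a) *Every valid scheme satisfying (6) has $\limsup_T\mathrm{Power}(T)\le b^*$, whatever $F_0$ and $F_1$ are.*

(b) *If $F_0$ and $F_1$ are mutually singular, there are valid schemes satisfying (1) whose limiting power is arbitrarily close to $b^*$.*

(c) *If $5r<\rho$, then*
$$
\frac{c_*r}{1+c_*r}\le b^*\le\frac{c_*r}{1-5r/\rho}.
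$$
*In all cases, $b^*=1$ if and only if $r\ge\pi_0^{1/\pi_1}$.*

For $\alpha=0.05$ and $\pi_1=0.1$, part (c) gives $0.24<b^*<0.34$. As $\pi_1\to0$, the smallest $\alpha$ with $b^*=1$ tends to $1/(1+e)\approx0.27$.

### 4.3 LF with online conformal $p$-values

The $p$-values (3) are valid only given the earlier *null* decisions, so Theorem 2 does not constrain them. Lu et al. (2025, Section 4.2) ask whether their rules remain valid with these $p$-values. For LF they do not.

**Theorem 3 (Failure of LF).** *Let $0<s_0<\alpha<1/2$ and $\gamma_j\propto j^{-1.6}$. For every $\varepsilon>0$ and all sufficiently large $n$, there are a horizon $T$ and a fixed sequence of labels and non-null scores such that, with i.i.d. uniform null scores, the rule (2) applied to (3) has $\mathrm{FDR}(T)\ge1-\varepsilon$ and $\mathrm{mFDR}(T)\ge1-\varepsilon$.*

These parameters include the defaults of Lu et al., and the data satisfy their Assumption 1. The construction uses non-nulls that are rejected only when the calibration set has an unusually large gap at its lower end. The refund term of (2) then carries the reward to the nulls that fall in this gap.

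## 5 Concluding Remarks

Conditional validity has an exact price in distribution-free testing with feedback, given by (4). At small target levels, no improvement of the $p$-values can give alpha-investing high power while keeping its standard assumption.

The limit concerns *exact* conditional validity. It does not rule out FDR control by other arguments, or validity outside an event of small probability. Theorem 1(b) is an existence result, and we give no rate of convergence. Theorem 3 is a worst-case statement at an extremely long horizon, and it does not treat the adaptive rule SF. It remains open whether the capacity can be attained with null $p$-values that are independent of all the others.

## Appendix: Technical Details

### A.1 Proof of Theorem 1(a)

Let $P$ be the law of the data and of the scheme's randomness in the model $(\pi_1,F_0,F_1)$. Fix $F$ with $\mathrm{KL}(F_0\|F)<\infty$, and let $Q$ be the same law with $F_0$ replaced by $F$. Then $P\ll Q$ up to time $T$. Define
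$$
\beta_t(x)=P(\delta_t=1\mid H_{t-1},X_t=x),\qquad\varphi_t(x)=Q(\delta_t=1\mid H_{t-1},X_t=x).
$$
The pair $(\theta_t,X_t)$ is independent of the past, and the decision does not use $\theta_t$. So these functions give the rejection probability for either label. Validity gives $F[\varphi_t]\le\alpha_t$, $Q$-almost surely and hence $P$-almost surely.

Apply the chain rule to the record, keeping only $\delta_t$ from the new output at each step. Then use that the record is a function of the data and the scheme's randomness. This gives
$$
\sum_{t\le T}\mathbb E_PL(\beta_t,\varphi_t;F)\le\mathrm{KL}(P_{H_T}\|Q_{H_T})\le(n+\pi_0T)\,\mathrm{KL}(F_0\|F).
$$
Put $\beta=T^{-1}\sum_t\mathbb E_P\beta_t$, $\varphi=T^{-1}\sum_t\mathbb E_P\varphi_t$ and $s=n/(\pi_0T)$. The test $\beta$ does not depend on $F$, and $F_1[\beta]=\mathrm{Power}(T)$. Also $F[\varphi]\le\bar u_T$, and Jensen's inequality gives
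$$
L(\beta,\varphi;F)\le(1+s)\,\pi_0\,\mathrm{KL}(F_0\|F).
$$
By convexity, $(\varphi+s\bar u_T)/(1+s)$ is a witness for $(\beta+s\bar u_T)/(1+s)$ at level $\bar u_T$. When $\mathrm{KL}(F_0\|F)=\infty$, the constant $\bar u_T$ is a witness. Hence $F_1[\beta]/(1+s)\le\mathcal C(\bar u_T)$. ∎

### A.2 Proof of Lemma 1

**Step 1: creating slack.** Put $\eta=\varepsilon/2$ and $a=\eta u/2$. Replace $\beta$ by $(1-\eta)\beta+a$, and each witness $\varphi$ by $(1-\eta)\varphi+a$. This changes $F_0[\beta]$ and $F_1[\beta]$ by at most $\eta$. All these tests now take values in $[a,1-a]$, and by convexity
$$
F_0[\beta]\le u-a,\qquad F[\varphi]\le u-a,\qquad L(\beta,\varphi;F)\le(1-2a)\pi_0\mathrm{KL}(F_0\|F).
$$

**Step 2: quantizing.** Take a finite partition $A_1,\dots,A_K$ into cells of positive $(F_0+F_1)$-mass. Put $p^0_k=F_0(A_k)$ and $g^0_k=F_1(A_k)$. Let $\nu_k=F_0(\cdot\mid A_k)$ if $p_k^0>0$, and $\nu_k=F_1(\cdot\mid A_k)$ otherwise.

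We can make $\tilde F_1=\sum_kg^0_k\nu_k$ arbitrarily close to $F_1$ in total variation. Let one $F_0$-null cell carry the singular part of $F_1$, if there is one. Let the other cells be level sets of a simple function that approximates, in $L^1(F_0)$, the density of the remaining part.

Set $b_k=\nu_k[\beta]$. For $f\in\Delta$, let $\varphi$ be a witness for $F=\sum_kf_k\nu_k$, and set $\chi_k=\nu_k[\varphi]\in[a,1-a]$. Then
$$
\mathrm{KL}(F_0\|F)=\mathrm{KL}(p^0\|f),\qquad p^0\cdot b=F_0[\beta],\qquad f\cdot\chi=F[\varphi].
$$
By Jensen's inequality,
$$
\sum_kg^0_k\mathrm{kl}(b_k,\chi_k)\le\tilde F_1[\mathrm{kl}(\beta,\varphi)]\le F_1[\mathrm{kl}(\beta,\varphi)]+\|\tilde F_1-F_1\|_{\rm TV}\log(1/a).
$$

Now draw the symbol uniformly with probability $\kappa>0$, which turns $(p^0,g^0)$ into $(p,g)$. This changes $L_K(f,\chi)$ by $O(\kappa)$, uniformly in $f$. Since $p\ge(1-\kappa)p^0$ coordinatewise,
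$$
\sum_kp_k\log(1/f_k)\ge(1-\kappa)\sum_kp^0_k\log(1/f_k).
$$
By continuity of entropy, $\mathrm{KL}(p^0\|f)\le\mathrm{KL}(p\|f)/(1-\kappa)+o(1)$ as $\kappa\to0$, uniformly in $f$.

Fix $\zeta>0$ smaller than $\eta$ and $\pi_0a^3/16$. Choosing first the partition and then $\kappa$, we obtain $|g\cdot b-F_1[\beta]|\le\zeta$ and $|p\cdot b-F_0[\beta]|\le\zeta$. Moreover, every $f\in\Delta$ has some $\chi\in[a,1-a]^K$ with
$$
f\cdot\chi\le u-a,\qquad L_K(f,\chi)\le(1-a)\pi_0\mathrm{KL}(p\|f)+\zeta.\tag{7}
$$

**Step 3: a continuous choice.** Put $v=u-a/2$ and $c=(1-a/2)\pi_0$. We claim that every $f\ne p$ has some $\chi\in[a,1-a]^K$ with
$$
f\cdot\chi<v,\qquad L_K(f,\chi)<c\,\mathrm{KL}(p\|f).\tag{8}
$$
If $\mathrm{KL}(p\|f)\ge a^2/8$, this follows from (7). Otherwise take $\chi=b$. Pinsker's inequality gives $f\cdot b<p\cdot b+a/4<v$. Writing $b=(1-2a)b'+a$ with $b'\in[0,1]^K$, convexity and data processing give $L_K(f,b)\le(1-2a)\pi_0\mathrm{KL}(p\|f)$.

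The conditions (8) are open in $f$ and convex in $\chi$. A partition of unity therefore gives a continuous map $\chi:\Delta\to[a,1-a]^K$ that satisfies (8) for $f\ne p$ and equals $b$ near $p$.

**Step 4: reaching equality.** For $f\ne p$, the function $\lambda\mapsto L_K(f,\lambda\chi(f))$ is convex on $(0,1]$. It tends to infinity as $\lambda\to0$ and is below $c\,\mathrm{KL}(p\|f)$ at $\lambda=1$. So it crosses that value at a unique point $\lambda(f)$, which is continuous in $f$.

Put $\lambda(p)=1$ and $\psi(f)=\lambda(f)\chi(f)$. Then (P1), (P2) and (P4) hold. Near $p$, Pinsker's inequality gives
$$
2\pi_1a^2(1-\lambda(f))^2\le L_K(f,\psi(f))=c\,\mathrm{KL}(p\|f)=O(\|f-p\|_1^2).
$$
This proves (P3) and continuity at $p$. ∎

### A.3 Proof of Proposition 1

Fix the labels and the non-null symbols. Let the null symbols be i.i.d. from any $f$ with $\min_kf_k\ge\mu$. Fix $t<N$ and letters $y_1,\dots,y_t$ of positive probability. It suffices to show that, given these letters, a null at step $t+1$ is rejected with probability at most $u$. Averaging over the non-null symbols then gives Definition 1.

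Condition (C1) depends only on the labels and letters. If it fails at some $s\le t$, the rejection probability is zero. Otherwise, since $c<\pi_0$, for large $N$ we have
$$
c_1N\le z_s\le2N\qquad(0\le s\le t).
$$
Call a path $(Z_0,\dots,Z_t)$ *active* if it satisfies (C2) throughout. Inactive paths lead to no rejection. Hence the required probability is at most
$$
\mathbb E\big[f\cdot\psi(\hat f_t)\ \big|\ y_{1:t},\text{ active}\big]\le v+\mathbb E\big[\|\hat f_t-f\|_1\ \big|\ y_{1:t},\text{ active}\big],\tag{9}
$$
by (P1). We show that the last expectation tends to zero. All error terms below are uniform in $f$, $t$, the letters and the active path.

**Step 1: a backward chain.** For $h\in\Delta$ define
$$
\Lambda((1,k,\delta),h)=\psi_k(h)^{[\delta]},\qquad\Lambda((0,\delta),h)=(h\cdot\psi(h))^{[\delta]}.
$$
Consider the following Markov chain, run backwards from $Z_t$ and stopped if (C2) fails. At a non-null step it sets $Z_{s-1}=Z_s+cp$, and we put $r_s=1$. At a null step it picks $k$ with probability
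$$
r_s=\hat f_{s,k}\,\psi_k(\hat f_s)^{[\delta_s]}\big/\Lambda(y_s,\hat f_s)
$$
and sets $Z_{s-1}=Z_s-e_k+cp$. Its trajectories that satisfy (C2) down to time $0$ are exactly the active paths ending at $Z_t$. Let $S(Z_t)\le1$ be their total probability.

**Step 2: the weight of an active path.** Define
$$
\Phi(Z)=\sum_kZ_k\log\frac{Z_k}{f_k\sum_jZ_j},
$$
so that $\Phi(Z_s)=z_s\mathrm{KL}(\hat f_s\|f)$. Its $k$-th partial derivative at $Z_s$ is $\log(\hat f_{s,k}/f_k)$. Its second derivatives are $O(1/N)$ along an active path. If $k$ is the symbol at step $s$, it follows that
$$
\Phi(Z_s)-\Phi(Z_{s-1})=(1-\theta_s)\log\frac{\hat f_{s,k}}{f_k}-c\,\mathrm{KL}(p\|f)+c\,\mathrm{KL}(p\|\hat f_s)+O(1/N).\tag{10}
$$

The joint probability of an active path and the decisions is a product. Its first factor is the multinomial probability of $Z_0$, which is $\exp\{-\Phi(Z_0)+O(\log N)\}$. Step $s$ contributes the factor $f_k^{1-\theta_s}\psi_k(\hat f_{s-1})^{[\delta_s]}$.

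We have $\|\hat f_s-\hat f_{s-1}\|_1=O(1/N)$, and $\log\psi_k^{[\delta]}$ is uniformly continuous on $\{h:\min_kh_k\ge d\}$. By (10), the factor of step $s$ therefore equals
$$
r_s\,\Lambda(y_s,p)\exp\Big\{\Phi(Z_{s-1})-\Phi(Z_s)-c\,\mathrm{KL}(p\|f)+G(y_s,\hat f_s)+o(1)\Big\},
$$
where
$$
G(y,h)=\log\frac{\Lambda(y,h)}{\Lambda(y,p)}+c\,\mathrm{KL}(p\|h).
$$

Since $\psi(p)=b$, property (P2) says exactly that $\sum_yq(y)G(y,h)=0$ for every $h$. Split $\{1,\dots,t\}$ into $O(N^{1/6})$ intervals of length at most $N^{5/6}$. Within an interval, $\hat f_s$ moves by $O(N^{-1/6})$, so freezing it changes each term $G(y_s,\hat f_s)$ by $o(1)$. By (C1), the frozen sum over the interval is $O(N^{2/3})$. Hence $\sum_sG(y_s,\hat f_s)=o(N)$ along *every* active path.

Multiplying the factors and summing over the active paths that end at $Z$ gives
$$
\Pr(Z_t=Z,\ \text{active},\ y_{1:t})=C\cdot S(Z)\exp\{-\Phi(Z)+o(N)\},\tag{11}
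$$
where $C>0$ does not depend on $Z$.

**Step 3: the backward chain survives from $f$.** Choose $Z^*$ within $O(1)$ of $z_tf$, with total $z_t$ and with $Z^*+ctp$ an integer vector. Then $\Phi(Z^*)=o(1)$. Put $M=4dN=c_1ac\mu N/2$. For large $N$, every coordinate of $Z^*$ exceeds $M$.

Whenever $Z_{s,k}\le M$, we have $\hat f_{s,k}\le ac\mu/2$. By (P4), the backward chain then picks $k$ with probability at most $c\mu/2$, while it adds $cp_k\ge c\mu$ to that coordinate. So each coordinate has increments in $[-1,1]$ and positive drift below $M$.

By the Azuma–Hoeffding inequality, with a union bound over coordinates and time intervals, some coordinate falls below $M/2$ with probability $e^{-\Omega(N)}$. Otherwise $\hat f_{s,k}\ge(M/2)/(2N)=d$ throughout. Hence $S(Z^*)\ge1/2$.

**Step 4: validity.** There are at most $(2N+1)^K$ values of $Z_t$, and Pinsker's inequality gives $\Phi(Z_t)\ge c_1N\|\hat f_t-f\|_1^2/2$. By (11) and Step 3, for each $x>0$,
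$$
\Pr\big(\|\hat f_t-f\|_1>x\ \big|\ y_{1:t},\text{ active}\big)\le\exp\{-c_1Nx^2/2+o(N)\}.
$$
So (9) is at most $v+o(1)$, which is below $u$ for large $N$.

**Step 5: power.** The vector $Z_s$ does not depend on the decisions. In the design model its mean is $(\pi_0\lceil\varepsilon N\rceil+(\pi_0-c)s)\,p$. By Hoeffding's inequality, $\max_s\|\hat f_s-p\|_1=O(N^{-2/5})$ with probability $1-o(1)$, and then (C2) holds throughout.

By (P3), while $\hat f_{s-1}$ obeys this bound and the checks hold, the next letter has conditional distribution $q+O(N^{-2/5})$. By the Azuma–Hoeffding inequality, with probability $1-o(1)$ the letter counts stay within $O(N^{3/5})$ of $s\,q$, and (C1) never fails. The stated numbers of discoveries follow. ∎

### A.4 Proof of Theorem 1(b)

A *block scheme* consists of a finite length, a finite partition and a table. The table gives the rejection probability as a function of the current cell and the earlier cells, labels and decisions. Call a table valid if it satisfies Definition 1 at level $u$ when the observations are the cell indices. A valid table gives a valid scheme with any partition.

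Algorithm 1 is a block scheme with a valid table, once the symbol noise is absorbed into the table. By Lemma 1 and Proposition 1, every model has such schemes with power arbitrarily close to $\mathcal C(u)$.

The power of a block scheme is continuous in the table and in the cell probabilities. For each length and number of cells, the valid tables form a subset of a finite-dimensional cube, so they have a countable dense subset. Any partition can be approximated in $(F_0+F_1)$-measure by partitions from a fixed countable generating algebra. Hence there is one countable list $\mathcal S_1,\mathcal S_2,\dots$ of valid block schemes whose powers have supremum at least $\mathcal C(u)$ in every model.

Let $m_j$ be the largest length among $\mathcal S_1,\dots,\mathcal S_j$. The universal scheme works in stages. Stage $j$ has two parts.

1. Observe $jm_j$ cases without rejecting. Use them to simulate $j$ independent runs of each of $\mathcal S_1,\dots,\mathcal S_j$, and select the scheme with the most true discoveries per step.
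2. Run the selected scheme repeatedly for $j(j+1)m_{j+1}$ steps, starting each run afresh.

Each run is valid conditionally on everything before it, because it uses only new observations. Averaging gives validity conditionally on the record.

By Hoeffding's inequality, the expected power of the selected scheme is within $O(\sqrt{\log j/j})$ of the best among the first $j$. Idle steps and unfinished runs take up $o(T)$ of the first $T$ steps. Therefore $\liminf_T\mathrm{Power}(T)\ge\mathcal C(u)$, and part (a) gives the matching upper bound. ∎

### A.5 Proof of Proposition 2

**(a)** Let $A=\{\ell>\kappa\}$. A feasible $\beta$ has $F_0[\beta]\le u$, so
$$
F_1(A)-F_1[\beta]\ge F_0\big[\,|\ell-\kappa|\,|\mathbb I_A-\beta|\,\big].
$$
If $\mathcal C(u)=F_1(A)$, there are thus feasible tests $\beta_j\to\mathbb I_A$ in $F_0$-probability, and hence in $F_1$-probability.

For small $x>0$, let $F$ have $F_0$-density $1+x$ on $A$ and $1-xu/(1-u)$ elsewhere. Then $\mathrm{KL}(F_0\|F)=O(x^2)$. A witness $\varphi_j$ satisfies $\int_A\varphi_j\,dF_0\le u/(1+x)$, and so
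$$
\int_A(1-\varphi_j)\,dF_1\ge\frac{\kappa ux}{1+x}.
$$
Jensen's inequality on $A$ and the bound $\mathrm{kl}(1,1-w)\ge w$ give $\liminf_jL(\beta_j,\varphi_j;F)\ge\pi_1\kappa ux/(1+x)$. For small $x$ this contradicts (4).

**(b)** Let $\beta$ be feasible with $b=F_1[\beta]>u$, and let $f\in(u/b,1)$. For $F=(1-f)F_0+fF_1$ we have $\mathrm{KL}(F_0\|F)\le-\log(1-f)$. Any witness has $F_1[\varphi]\le u/f<b$, so $L\ge\pi_1\mathrm{kl}(b,u/f)$ by Jensen's inequality. This gives (5).

Now suppose $F_1(A)=1$ and $F_0(A)=0$, and let $b\ge u$ satisfy (5). Take $\beta=b$ on $A$ and $\beta=u$ elsewhere. For any $F$, put $f=F(A)$. Then $\mathrm{KL}(F_0\|F)\ge-\log(1-f)$, and we may assume $f<1$.

- If $fb\le u$, take $\varphi=b$ on $A$ and $\varphi=(u-fb)/(1-f)$ elsewhere. Then $L=0$.
- If $fb>u$, take $\varphi=(u/f)\mathbb I_A$. Then $L=\pi_1\mathrm{kl}(b,u/f)$.

In both cases $F[\varphi]=u$ and (4) holds, so $\beta$ is feasible.

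**(c)** The derivative of $\mathrm{kl}(b,b/y)$ in $y$ is $bJ'(y)/(1-b/y)$. Hence, for $y\ge1$,
$$
bJ(y)\le\mathrm{kl}(b,b/y)\le\frac{bJ(y)}{1-b}.
$$
Substitute $f=yu/b$ in (5), and use $f\le-\log(1-f)\le f/(1-f)$. Taking $y=y_*<5$ for the second claim, we find that
$$
\text{(5) holds if }\ b^2\le c_*\rho u(1-b),\qquad\text{(5) fails if }\ b^2>c_*\rho u+5ub.\tag{12}
$$
This gives the asymptotic formula. For $b=1$, condition (5) says that $f(1-f)^\rho\le u$ for all $f$. The left side is largest at $f=\pi_1$. ∎

### A.6 Proof of Theorem 2

Substituting $u=rb/\rho$ and $f=yr/\rho$ in (5) shows that
$$
b^*=\max\{b:\ b\le\overline{\mathcal C}(rb/\rho)\}.
$$
Part (c) now follows from (12) and Proposition 2(c). By Proposition 2(b), $\overline{\mathcal C}$ is itself a capacity. So it is nondecreasing and concave, and continuous on $(0,1)$.

**(a)** The level $\alpha_t$ is independent of $\theta_t$, so the left side of (6) is $\pi_0T\bar u_T$. By validity this also bounds $\mathbb E[V(T)]$. Hence
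$$
\pi_0T\bar u_T\le\alpha\big(1+\pi_1T\,\mathrm{Power}(T)+\pi_0T\bar u_T\big),
$$
that is, $\bar u_T\le r\,\mathrm{Power}(T)/\rho+O(1/T)$. By Theorem 1(a), every positive limit point $b$ of $\mathrm{Power}(T)$ satisfies $b\le\overline{\mathcal C}(rb/\rho)$.

**(b)** Put $u^*=rb^*/\rho$. The concave function $\overline{\mathcal C}(u)-\rho u/r$ is positive for small $u$ and nonnegative at $u^*$. So it is positive on $(0,u^*)$. Fix $u$ in this interval and let $b=\overline{\mathcal C}(u)>\rho u/r$. Then
$$
\pi_0u<\alpha(\pi_1b+\pi_0u).
$$
Take the set $A$ and the test $\beta$ from the proof of Proposition 2(b). Proposition 1 gives a valid block scheme of level $u$, of some length $m$, whose power is arbitrarily close to $b$. By the last display, we can choose it so that $\alpha$ times its expected number of rejections exceeds its expected spending $\pi_0um$ on nulls.

Let $W$ be $\alpha(1\vee R)-\alpha/2$ minus the levels spent on nulls during block runs so far. Whenever $W\ge um$, run one block on new observations. Otherwise perform a recharge.

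In the $j$-th recharge, use level zero until $k_j\ge2^{j+1}/\alpha$ new nulls have been seen. Then test the next case at level $\alpha2^{-j-1}$, and reject it if it lies in $A$ and none of those nulls does. This is valid because $f(1-f)^{k}\le1/(k+1)$ for all $f\in[0,1]$. The recharge levels sum to at most $\alpha/2$, so (1) holds. The schedule depends only on the record, so the whole scheme is valid.

Each recharge yields a rejection with probability $\pi_1$, so $W$ eventually reaches $um$. Once $R\ge1$, consecutive blocks move $W$ as a random walk with positive drift. With a fixed positive probability, this walk never falls below its starting point. Hence there are almost surely finitely many recharges, and the limiting power is that of the block scheme. Finally, let $u\uparrow u^*$. ∎

### A.7 Proof of Theorem 3

Consider a random walk on the integers with step distribution $\gamma$. Let $\omega_t$ be the probability that it visits $t$ when started at $0$. We use the strong renewal theorem of Garsia and Lamperti (1962): for an aperiodic step distribution whose tail is asymptotic to a constant times $t^{-x}$, with $1/2<x<1$, the sequence $\omega_t$ is asymptotic to a positive constant times $t^{x-1}$. Here this gives
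$$
\omega_t\asymp(1+t)^{-2/5},\qquad\sum_{s\le t}\omega_s\asymp(1+t)^{3/5}.
$$
Let $h(s,t)$ be the probability that the walk from $s$ visits $t$ without visiting a null time strictly in between. Unrolling (2) gives
$$
\alpha_t=s_0h(0,t)+\sum_{\tau<t:\ \delta_\tau=1}w_\tau h(\tau,t).\tag{13}
$$

**The stream.** Fix an integer $B$, and constants $A$, $\eta$ and $K$ to be chosen. Put $m=\lceil Ke^K\rceil$, $n_1=n$ and $n_{i+1}=n_i+n_i^2$. For $i=1,\dots,m$:

- at time $\tau_i=\lceil An_i^{5/2}\rceil$, place a non-null *probe* with score $K/n_i$;
- with $M_i=\lfloor\eta n_i\rfloor$, let the $n_i^2$ times following $\tau_i+M_i$ be null, and call them *block $i$*.

All other times hold non-null *fillers* with score $2$. The horizon $T$ is the end of block $m$. There are $n_i$ calibration scores at time $\tau_i$, and block $i$ ends before $2\tau_i=O(\tau_{i+1}^{1/2})$. Limits below are taken as $n\to\infty$ with the constants fixed.

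**Step 1: fillers are never rejected.** Run the walk backwards from $t$, and consider the first null time or zero that it visits. This shows that $h(0,t)+\sum_{\tau\text{ null}}h(\tau,t)\le1$. The probes contribute at most $\alpha\sum_{\tau_i<t}\omega_{t-\tau_i}\le\alpha+o(1)$ to (13). By induction, $\alpha_t\le2\alpha+o(1)$. A filler has $p$-value at least $n/(n+1)$, which is larger.

**Step 2: the level at a probe.** We claim that, in probability,
$$
\alpha_{\tau_k}/\omega_{\tau_k}\to s_0\qquad(k\le m).\tag{14}
$$

If the walk from $0$ visits block $i$, then its expected number of visits to that block and the following $n_i^2$ times is at least $\sum_{s\le n_i^2}\omega_s$. So it visits the block with probability
$$
O\big(n_i^2\,\tau_i^{-2/5}\,n_i^{-6/5}\big)=O(n_i^{-1/5}).
$$
All null times before $\tau_k$ precede $\tau_k/2$, and $\omega_{\tau_k-s}=O(\omega_{\tau_k})$ for $s\le\tau_k/2$. The strong Markov property gives $h(0,\tau_k)=(1-o(1))\omega_{\tau_k}$.

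For the upper bound, define levels $\alpha_t^+\ge\alpha_t$ by (13) with three changes: every reward is $\alpha$, the rejected non-nulls are exactly the probes, and a null is rejected when $p_t\le\alpha_t^+$. These levels depend only on earlier null $p$-values, which are i.i.d. uniform. So a null at time $\tau$ is rejected in this process with probability at most $\mathbb E\alpha^+_\tau$. Taking expectations and iterating,
$$
\mathbb E\alpha^+_{\tau_k}\le s_0\omega_{\tau_k}+\alpha\sum_{i<k}\mathbb E_{\tau_i}\big[\alpha^{\nu_i}\,\mathbb I\{\text{the walk visits }\tau_k\}\big].\tag{15}
$$
Here $\mathbb E_{\tau_i}$ refers to the walk started at $\tau_i$, and $\nu_i$ is its number of visits to block $i$.

This walk jumps over the first half of block $i$ with probability $O(M_i^{3/5}n_i^{-6/5})=o(1)$. The step distribution is fixed, so $\nu_i\to\infty$ in probability and $\mathbb E\alpha^{\nu_i}\to0$.

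Let $\sigma$ be the first time after block $i$ that the walk visits. By the strong Markov property, the event $\{\sigma\le\tau_k/2\}$ contributes $o(\omega_{\tau_k})$ to the $i$-th term of (15). The event $\{\sigma>\tau_k/2\}$ requires a step longer than $\tau_k/4$ from a time before $2\tau_i$. It contributes at most
$$
2\tau_i\,\gamma_{\lfloor\tau_k/4\rfloor}\sum_{s\le\tau_k}\omega_s=O(\tau_k^{-1/2})=o(\omega_{\tau_k}).
$$
Thus the nonnegative variable $\alpha_{\tau_k}-s_0h(0,\tau_k)$ has mean $o(\omega_{\tau_k})$, which proves (14).

We have $n_k\omega_{\tau_k}\asymp A^{-2/5}$. So we can fix $A$ and $c_2>0$, independent of $B$, $\eta$ and $K$, such that with probability $1-o(1)$,
$$
c_2\le(n_k+1)\,\alpha_{\tau_k}<1\quad\text{for all }k\le m.\tag{16}
$$

**Step 3: some probe is rejected.** Let $E_k$ be the event that no calibration score at time $\tau_k$ is below $K/n_k$. Under (16), probe $k$ is rejected only on $E_k$, and it is rejected on $E_k\cap\{\xi_{\tau_k}\le c_2\}$.

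We have $\Pr(E_k)\to e^{-K}$. For $k\ge2$, the event $E_k$ is determined by block $k-1$, apart from an event of probability at most $Kn_{k-1}/n_k\to0$. So the events $E_k$ are asymptotically independent. The probability that no probe is rejected is at most $e^{-c_2K}+o(1)$.

**Step 4: each rejected probe causes $B$ false discoveries.** If $t$ is one of the first $M_k$ times of block $k$, then
$$
h(\tau_k,t)\ge\gamma_{2M_k}\sum_{s\le M_k}\omega_s\ge c_3/M_k
$$
for an absolute constant $c_3>0$. Take $\eta=(\alpha-s_0)c_3/B$. If probe $k$ is rejected, (13) gives $\alpha_t\ge B/n_k$ at all these times.

On $E_k$, the first $B$ of these nulls with scores below $K/n_k$ have $p$-values at most $B/(n_k+1)$, so they are all rejected. The number of such nulls is independent of $E_k$ and converges in distribution to $\mathrm{Poisson}(\eta K)$. Hence the expected number of rejected probes whose block contains fewer than $B$ false discoveries is at most
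$$
(K+1)\Pr\{\mathrm{Poisson}(\eta K)<B\}+o(1).
$$

**Conclusion.** Given $\zeta>0$, take $K$ and then $n$ so large that this bound and the bound in Step 3 are below $\zeta$. The only true discoveries are probes. So, with probability at least $1-2\zeta$, the false discovery proportion at time $T$ is at least $B/(B+1)$.

If $D$ is the number of rejected probes, we also have
$$
\mathbb ED\ge1-\zeta,\qquad\mathbb EV(T)\ge B(\mathbb ED-\zeta),\qquad\mathbb E[1\vee R(T)]\le\mathbb EV(T)+\mathbb ED+\zeta.
$$
Taking $B$ large and $\zeta$ small proves both claims. ∎
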